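# Majorities of Proper Learners Beyond the Graph Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority votes of ERMs learn a multiclass hypothesis class of Graph dimension $d_G$ from $O((d_G+\ln(1/\delta))/\varepsilon)$ examples. The Graph dimension, however, measures the worst ERM, and it can be infinite even when good proper learners exist. We replace it by a parameter of the learner being aggregated. If a proper learner has expected error at most $\sqrt{d/m}$ on $m$ examples, then an unweighted plurality vote of its outputs has sample complexity
$$O\!\left(\frac{d\cdot 2^{O(\log^*\min\{d_G/d,\;1/\varepsilon\})}+\ln(1/\delta)}{\varepsilon}\right).$$
Every ERM has $d=O(d_G)$, so this recovers the Graph dimension bound. It can be arbitrarily smaller, and it is optimal in $d$ up to the $2^{O(\log^*)}$ factor.

The underlying phenomenon is that agreement on a wrong label is governed by the Natarajan dimension $d_N$. For three arbitrary ERMs trained on disjoint samples, we prove that such agreement has mass $O((d_N+\ln(1/\delta))/m)$. Finally, for every nontrivial class, we determine up to universal constants the sample complexity of learning by arbitrary finite aggregations of proper learners.

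## 1 Introduction

Voting is one of the simplest ways to improve a classifier, and in realizable binary classification it achieves optimal sample complexity. A single empirical risk minimizer (ERM) can lose a factor of $\ln(1/\varepsilon)$, while a suitable majority of ERMs does not (Hanneke, 2016; Larsen, 2023; Aden-Ali et al., 2024).

Asilis, Høgsgaard and Velegkas (2025) carried these results to multiclass classification, obtaining sample complexity $O((d_G+\ln(1/\delta))/\varepsilon)$. Their reduction, combined with the theorem of Rawal and Zhivotovskiy (2026), gives this bound with only three voters. They also showed that the bound is tight for a badly chosen ERM, and that some learnable classes defeat every finite aggregation of proper learners.

These results leave a wide gap. With many labels, two ERMs for the same class can behave very differently, and a class of infinite Graph dimension may have an excellent proper learner (Daniely et al., 2015). For such a learner the Graph dimension bound says nothing. We therefore ask:

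> *Can voting bring any good proper learner close to the optimal rate, whatever the Graph dimension? Which quantity determines the sample complexity of aggregation for a given class?*

### 1.1 Results

- **Upper bound for majorities of any proper learner.** Say that a proper learner has *scale* $d$ if its expected error on $m$ examples is at most $\sqrt{d/m}$. Theorem 1 shows that a vote of its outputs achieves the bound in the abstract. The voting rule is that of Asilis et al. (2025): the most popular label wins. Example 1 gives an ERM of scale $1$ for which the three schemes they analyze need $\Omega(1/\varepsilon^2)$ examples, while ours needs $2^{O(\log^*(1/\varepsilon))}/\varepsilon$.

- **A Natarajan bound for three ERMs.** Theorem 5 shows that, with probability $1-\delta$, the majority of three ERMs elects a wrong label on mass only $O((d_N+\ln(1/\delta))/m)$. The Graph dimension is thus needed only to control three-way ties. For two labels there are no ties, and the statement is the theorem of Rawal and Zhivotovskiy.

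- **Matching bounds for general aggregations.** We define a parameter $\kappa\le d_G$. Theorem 7 shows that, for every nontrivial class, the sample complexity of finite aggregations is $\Theta((\kappa+d_{DS}+\ln(1/\delta))/\varepsilon)$, where $d_{DS}$ is the DS dimension. For a fixed class, $O(\ln(1/\varepsilon))$ hypotheses suffice, and Proposition 8 shows that this many can be necessary.

### 1.2 Techniques

The reduction to binary classification asks whether the true label receives more than half of the votes. It merges all wrong labels into one, which is how the Graph dimension enters. We keep the wrong labels separate. Using the Natarajan dimension, we construct committees in which it is rare for any single wrong label to receive even a small share of the votes.

A committee trained on $n$ examples may still give the true label too little support, on mass about $d\ln(n/d)/n$. We train a second committee on that region, a third on the region where the second also fails, and so on. Each step takes a logarithm of the effective sample size, so about $\log^*$ steps suffice.

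We then weight the committees geometrically. Later committees are too light to overturn an earlier correct verdict. Earlier committees that fail spread their votes too thinly to overturn a later one. The true label therefore wins, possibly with a small share of the total vote.

### 1.3 Related Work

**Binary Classification.** Training on the failures of earlier classifiers goes back to Schapire (1990). Simon (2015) obtained iterated-logarithm bounds for majorities of ERMs in VC classes. Our committees use the binomial bagging and leave-one-out argument of Hanneke and Shaeiri (2026); see also Montasser (2026). The moment recursion in Section 3.2 is adapted from Rawal and Zhivotovskiy (2026). Our confidence amplification is the prefix argument of Aden-Ali et al. (2023) followed by validation, as in Pabbaraju (2026) and Hanneke and Shaeiri (2026).

**Boosting.** Boosting and compression give voting bounds that depend only on the sample size of the base learner (David, Moran and Yehudayoff, 2016). The best such bound we know of loses one logarithmic factor (da Cunha, Larsen and Ritzert, 2024). Bounds without that factor depend on a dimension of a binary base class (Larsen and Ritzert, 2022; da Cunha, Larsen and Zou, 2026). We assume a polynomial learning curve, which is stronger than weak learning, and use the minimax step of Moran and Yehudayoff (2016).

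**Multiclass Classification.** The DS dimension characterizes learnability (Brukhim et al., 2022) and gives the optimal sample complexity of unrestricted learners (Pabbaraju, 2026). Those learners need not be aggregations of hypotheses in the class. Høgsgaard, Larsen and Zou (2026) study aggregation in regression, with bounds in terms of a Graph dimension that are tight for worst-case ERMs or worst-case classes. Our Lemma 4 adapts the disambiguation procedure of Alon et al. (2021). The parameter $\kappa$ is a randomized, bounded-list analogue of the monotone compression of Ben-David et al. (2019), whose passage between learning and compression we also adapt.

## 2 Preliminaries

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$, and let $S_{-i}$ be the sequence $S$ with entry $i$ deleted. Let $\log^*t$ be the number of applications of $\ln$ needed to bring $t$ to at most $1$. Constants are universal unless stated otherwise, and we make the usual measurability assumptions.

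For $t\ge0$ and $\theta\in(0,1]$ we have $\theta^t\sum_{j\le t}\binom uj\le(1+\theta)^u$, and hence
$$\ln\sum_{j\le t}\binom uj\le\theta u+t\ln(1/\theta).\tag{1}$$

For independent uniform signs $\sigma_i$ and a finite set $V\subseteq[0,1]^u$, Massart's lemma gives $\mathbb E\max_{v\in V}\sum_i\sigma_iv_i\le\sqrt{2u\ln|V|}$. Consequently, if $v\in V$ is random and $c>0$, then
$$\mathbb E[\sigma_iv_i]\ge c\ \text{ for all }i\quad\Longrightarrow\quad u\le 2c^{-2}\ln|V|.\tag{2}$$

### 2.2 Learning Theory

Fix $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal H|\ge2$. A sequence of examples is **realizable** if some $h\in\mathcal H$ classifies all of them correctly. A distribution $\mathcal D$ is realizable if its finite samples are almost surely realizable. Conditioning on an event of positive probability preserves this property. The **error** of $f$ is $\mathcal L_{\mathcal D}(f)=\mathcal D\{(x,y):f(x)\ne y\}$.

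Learners may be randomized and are also defined on the empty sequence. A **proper** learner always outputs a member of $\mathcal H$. An **ERM** is a deterministic proper learner that is consistent with every realizable input. A **sub-training sequence** of $S$ is any sequence of examples occurring in $S$, with repetitions allowed.

Following Asilis et al. (2025), $\operatorname{Maj}(h_1,\dots,h_s)(x)$ is the label with strictly the most votes, when there is one. Otherwise its value is arbitrary. The version $\operatorname{Maj}_\bot$ returns $\bot$ on ties, which counts as an error. For a distribution $w$ over hypotheses, write $w(y\mid x)=\mathbb P_{h\sim w}[h(x)=y]$.

We use three dimensions:

- The **Graph dimension** $d_G$ is the VC dimension of the functions $(x,y)\mapsto\mathbf 1\{h(x)\neq y\}$, $h\in\mathcal H$.
- The **Natarajan dimension** $d_N$ is the largest number of points that can each be assigned two distinct labels so that $\mathcal H$ realizes every choice between them.
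- The **DS dimension** $d_{DS}$ is the largest number of points on which $\mathcal H$ contains a finite nonempty set of patterns such that each pattern has, for each coordinate, a neighbor in the set differing only there.

We also use the following known results.

**Counting** (Haussler and Long, 1995). A set of vectors of length $u$, with at most $\ell+1$ values in each coordinate and Natarajan dimension at most $k$, has at most $\sum_{j\le k}\binom uj\binom{\ell+1}2^j$ members. The case $\ell=1$ is Sauer's lemma.

**Unrestricted learning.** Some learner attains error $\varepsilon$ with probability $1-\delta$ from $O((d_{DS}+\ln(1/\delta))/\varepsilon)$ examples (Pabbaraju, 2026). Call $\mathcal H$ *nontrivial* if two of its members agree at one point and disagree at another. For every nontrivial class, and $\varepsilon,\delta$ below a universal constant, every learner needs $\Omega((d_{DS}+\ln(1/\delta))/\varepsilon)$ examples (Hanneke, Moran and Zhang, 2024, Theorem 2.5).

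## 3 Learning with Majorities (of Any Proper Learner)

### 3.1 Upper Bound

**Definition 1.** A proper learner $\mathcal A$ has **scale** $d\ge1$ if $\mathbb E_{S\sim\mathcal D^m}\mathcal L_{\mathcal D}(\mathcal A(S))\le\sqrt{d/m}$ for all $m\ge1$ and all realizable $\mathcal D$.

Every ERM has scale $O(d_G)$, by the VC bound applied to its error set. Conversely, the existence of a learner of scale $d$ implies
$$d_N=O(d).\tag{3}$$
Indeed, under the uniform distribution on $u$ Natarajan-shattered points with a random choice of labels, every learner has expected error at least $\frac12(1-m/u)$. Taking $m=\lceil64d\rceil$ gives $u\le4m/3$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\mathcal A$ be a proper learner of scale $d$, let $\varepsilon,\delta\in(0,1/2]$, and put $\Lambda=\min\{d_G/d,1/\varepsilon\}$, where $d_G=\infty$ is allowed. There is a randomized rule that takes*
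$$m=O\!\left(\frac{d\,C^{\log^*\Lambda}+\ln(1/\delta)}{\varepsilon}\right)$$
*examples and selects $s=O(C^{\log^*\Lambda}\ln(1/\varepsilon))$ outputs $h_1,\dots,h_s$ of $\mathcal A$ on sub-training sequences, such that for every realizable $\mathcal D$, with probability at least $1-\delta$,*
$$\mathcal L_{\mathcal D}\big(\operatorname{Maj}(h_1,\dots,h_s)\big)\le\varepsilon .$$

Since $C^{\log^*t}=O(t)$ for $t\geq1$, we have $d\,C^{\log^*\Lambda}=O(d_G)$ whenever $d=O(d_G)$. Binary classes of VC dimension $\Theta(d)$ show that the bound is optimal in $d,\varepsilon,\delta$, up to the factor $C^{\log^*\Lambda}$. The next example shows that the earlier voting schemes do not satisfy such a guarantee.

**Example 1.** We use a version of the first Cantor class of Daniely et al. (2015). For finite $B\subset\mathbb N$, let $h_B(x)=B$ if $x\in B$, and $h_B(x)=\star$ otherwise. This class has $d_G=\infty$.

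Consider the following ERM on $t$ examples. If it sees a label $B$, it returns $h_B$. Otherwise it returns the hypothesis indexed by the unseen points of $[\lfloor\sqrt t\rfloor]$. It can err only on those unseen points, or on the target's set if the sample missed that set. Its expected error is therefore at most
$$(1+\sqrt t)\max_p p(1-p)^t\le1/\sqrt t,$$
so it has scale $1$.

Hanneke's scheme, bagging and majority-of-three use only sub-training sequences of length at least $cm$, for a constant $c\in(0,1)$. Put mass $1/m$ on each point of $[\lfloor\sqrt{cm}\rfloor]$, put the remaining mass on one other point, and label everything $\star$. Each light point is unseen with probability at least $1/4$, and then every voter is wrong there. These schemes thus have expected error $\Omega(1/\sqrt m)$. With the same ERM, Theorem 1 needs only $2^{O(\log^*(1/\varepsilon))}/\varepsilon$ examples at constant confidence.

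The proof of Theorem 1 rests on two lemmas. The first constructs one committee.

**Lemma 2.** *Let $\mathcal A$ have scale $d$ and let $a\in(0,1/4]$. For a sufficiently large universal $C_1$, put*
$$K=C_1d/a^3,\qquad f(t)=\min\{d_G/d,\ \ln(e+t)\}.$$
*One can assign to each realizable $S$ a distribution $w_S$ over outputs of $\mathcal A$ on sub-training sequences of $S$ with the following property. For every realizable $Q$ and $N\ge0$, if $S\sim Q^N$ and $(x,y)\sim Q$ are independent, then*
$$\mathbb P\big[w_S(y\mid x)<2/3\big]\le\frac{Kf(N/K)}{N+1},\tag{4}$$
$$\mathbb P\big[\exists y'\ne y:\ w_S(y'\mid x)>a\big]\le\frac K{N+1}.\tag{5}$$

The second lemma amplifies confidence without changing the form of the output. It applies to any $\{0,1\}$-valued loss, with error meaning expected loss on a fresh example.

**Lemma 3.** *Let $\varepsilon,\delta\in(0,1/2]$. Suppose a randomized rule $\mathcal B$ uses $n$ examples and has expected error at most $\varepsilon$ on every realizable distribution. Then from $O(n+\ln(1/\delta)/\varepsilon)$ examples one can select an output of $\mathcal B$ on a sub-training sequence whose error is at most $96\varepsilon$, with probability at least $1-\delta$.*

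We first deduce the theorem and then prove the lemmas.

**Proof of Theorem 1.** Set $r=1+\log^*\Lambda$ and $a=4^{-r}/2$, and take $K,f$ from Lemma 2. Draw $r$ independent blocks of $n$ examples, where $n+1=\lceil2(r+3)K/\varepsilon\rceil$.

Let $R_1=\mathcal X\times\mathcal Y$. For $j=1,\dots,r$, let $w_j$ be the committee trained on those examples of block $j$ that lie in $R_j$. Define
$$R_{j+1}=\{(x,y)\in R_j: w_j(y\mid x)<2/3\},$$
$$B_j=\{(x,y)\in R_j: w_j(y'\mid x)>a\text{ for some }y'\ne y\}.$$

*The exceptional regions are small.* Condition on the blocks before $j$ and put $\rho=\mathcal D(R_j)$. The bounds below are trivial if $\rho=0$. Otherwise block $j$ contributes $N\sim\operatorname{Bin}(n,\rho)$ independent examples from $\mathcal D(\cdot\mid R_j)$. For $N'\sim\operatorname{Bin}(n+1,\rho)$,
$$\frac{\rho\,\mathbb P[N=k]}{k+1}=\frac{\mathbb P[N'=k+1]}{n+1}.\tag{6}$$
Together with (5), this gives $\mathbb E\,\mathcal D(B_j)\le K/(n+1)$.

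The function $f$ is nonnegative, nondecreasing and concave. By (4) and (6), the conditional expectation of $\mathcal D(R_{j+1})$ is at most
$$\frac K{n+1}\,\mathbb E f(N'/K)\le\frac K{n+1}\,f\!\left(\frac{(n+1)\rho}K\right).$$
Put $t_j=\frac{n+1}K\,\mathbb E\,\mathcal D(R_j)$. Another application of Jensen's inequality gives $t_{j+1}\le f(t_j)$.

Since $r\le1+1/\varepsilon$, we have $t_1\le3(r+3)/\varepsilon\le9/\varepsilon^2$. Hence
$$t_2\le\min\{d_G/d,\ \ln(10/\varepsilon^2)\}\le3\Lambda.$$
For $v>1$ we have $\ln(e+3v)\le3\max\{\ln v,1\}$. Applying this $\log^*\Lambda$ times yields $t_{r+1}\le3$. Therefore
$$\mathbb E\,\mathcal D(R_{r+1}\cup B_1\cup\dots\cup B_r)\le\frac{(r+3)K}{n+1}\le\frac\varepsilon2.\tag{7}$$

*The true label wins elsewhere.* Let $(x,y)$ lie outside the union in (7). Then $(x,y)\in R_j\setminus R_{j+1}$ for some $j\le r$. Under the measure $\sum_{i\le r}4^{-i}w_i$, the label $y$ has weight at least $\frac23 4^{-j}$.

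For each $i\le j$ the example lies in $R_i\setminus B_i$. So every $y'\ne y$ has weight at most
$$a\sum_{i\le j}4^{-i}+\sum_{i>j}4^{-i}\le\frac{a+4^{-j}}3.$$
The difference is at least $(4^{-j}-a)/3\ge a/3$. The total weight is less than $1/3$, so the normalized mixture $w$ satisfies
$$w(y\mid x)-w(y'\mid x)\ge a\qquad\text{for all }y'\ne y.\tag{8}$$

*Passing to an unweighted vote.* Draw $h_1,\dots,h_s$ independently from $w$, with $a(s-1)\ge2$. Suppose $\operatorname{Maj}_\bot$ fails at an example satisfying (8). Then some voter predicts a label $y'\neq y$ such that, among the other $s-1$ voters, $y$ leads $y'$ by at most one vote.

Condition on that voter's prediction, apply Hoeffding's inequality to the other voters, and take a union bound over voters. The failure probability is at most $s\,e^{-a^2(s-1)/8}$. This is at most $\varepsilon/2$ for a suitable $s=O(a^{-2}\ln(1/(a\varepsilon)))$.

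By (7), the vote has expected error at most $\varepsilon$. It uses $rn=O(r^264^rd/\varepsilon)$ examples and $O(r16^r\ln(1/\varepsilon))$ voters. Finally, replace $\varepsilon$ by $\varepsilon/96$, which increases $r$ by $O(1)$, and apply Lemma 3 to the loss of $\operatorname{Maj}_\bot$. ∎

To prove Lemma 2, we need to count patterns while ignoring wrong labels outside prescribed lists. Neither the number of labels nor the Graph dimension appears in the following bound.

**Lemma 4.** *For $i\in[u]$, let $(x_i,y_i)$ be an example and let $L_i\subseteq\mathcal Y\setminus\{y_i\}$ have size at most $\ell$, where $\ell\geq1$ is an integer. There is a set $G\subseteq\{0,1\}^u$ such that each $h\in\mathcal H$ has a **completion** $g\in G$, meaning that*
$$h(x_i)=y_i\Rightarrow g_i=0,\qquad h(x_i)\in L_i\Rightarrow g_i=1.$$
*Moreover, for every $\lambda\in(0,1]$,*
$$\ln|G|\le\lambda u+32\,d_N\ln(2\ell)\ln^2(2/\lambda).$$

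**Proof.** Associate with $h$ the partial binary vector specified by the two implications. A family of partial vectors *shatters* $I\subseteq[u]$ if it contains every fully defined binary pattern on $I$.

If the family arising from $\mathcal H$ shatters $I$, then $\mathcal H$ realizes at least $2^{|I|}$ patterns in $\prod_{i\in I}(L_i\cup\{y_i\})$. The counting bound and (1) with $\theta=1/2$ give
$$|I|\ln2\le|I|/2+2d_N\ln(2\ell).$$
Thus $|I|\le D:=11d_N\ln(2\ell)$.

Let $\operatorname{sh}(F)$ be the number of sets shattered by a family $F$. Let $F_{i,b}$ consist of the members of $F$ equal to $b$ at coordinate $i$. A set shattered by either $F_{i,0}$ or $F_{i,1}$ omits $i$. If both shatter $I$, then $F$ shatters both $I$ and $I\cup\{i\}$. Hence
$$\operatorname{sh}(F)\ge\operatorname{sh}(F_{i,0})+\operatorname{sh}(F_{i,1}).$$

Complete a partial vector $v$ from left to right, starting with $F$ equal to the whole family. At coordinate $i$, let $b$ maximize $\operatorname{sh}(F_{i,b})$, preferring $0$ on ties. If $v_i=1-b$, write $1-b$, replace $F$ by $F_{i,1-b}$, and call this a *correction*. Otherwise write $b$ and leave $F$ unchanged.

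The family always contains $v$, so $\operatorname{sh}(F)\ge1$, and each correction at least halves $\operatorname{sh}(F)$. There are therefore at most $M=\log_2\sum_{j\le D}\binom uj$ corrections. Their positions determine the completion, so the set $G$ of completions has size at most $\sum_{j\le M}\binom uj$.

Put $\theta=\lambda/2$. Apply (1) with $\theta$ to bound $|G|$, and with $\theta^2$ to bound $M$:
$$\ln|G|\le\theta u+\frac{\ln(1/\theta)}{\ln2}\big(\theta^2u+2D\ln(1/\theta)\big)\le\lambda u+\frac{2D}{\ln2}\ln^2(2/\lambda).$$
The last step uses $\theta\ln(1/\theta)\le\ln2$. Since $22/\ln2<32$, the lemma follows. ∎

**Proof of Lemma 2.** Let $k=\lceil4d/a^2\rceil$. For a multiset $M$ of examples, let $\varphi_M(z)$ be the probability that $\mathcal A$, run on a uniformly random ordering of $M$, misclassifies $z$.

Let $T$ be a nonempty realizable sequence. For any distribution $q$ on its examples, a multiset $M$ of $k$ independent draws from $q$ satisfies
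$$\mathbb E_M\mathbb E_{z\sim q}\varphi_M(z)\le\sqrt{d/k}\le a/2.$$
By the finite minimax theorem, there is a distribution $\nu_T$ on multisets of $k$ examples from $T$ such that
$$\mathbb E_{M\sim\nu_T}\varphi_M(z)\le a/2\qquad\text{for every }z\in T.\tag{9}$$
Fix one such distribution for each $T$. If $T$ is empty, let $M$ be empty.

Define $w_S$ by the following experiment. Retain each entry of $S$ independently with probability $1/2$, obtaining $T$. Draw $M\sim\nu_T$, and let $h$ be the output of $\mathcal A$ on a random ordering of $M$.

By exchangeability, it suffices to fix a realizable $S=(z_1,\dots,z_{N+1})$, with $z_i=(x_i,y_i)$, and count the indices $i$ for which $(S_{-i},z_i)$ satisfies the event in (4) or (5). Run the experiment on all of $S$. Put $\sigma_i=1$ if entry $i$ is omitted from $T$, and $\sigma_i=-1$ otherwise. Given $\sigma_i=1$, the hypothesis $h$ has law $w_{S_{-i}}$. Given $\sigma_i=-1$, it misclassifies $z_i$ with probability at most $a/2$, by (9).

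*Proof of (4).* Let $U=\{i:w_{S_{-i}}(y_i\mid x_i)<2/3\}$. For $i\in U$,
$$\mathbb E[\sigma_i\varphi_M(z_i)]=\mathbb E[\sigma_i\mathbf 1\{h(x_i)\ne y_i\}]\ge\frac16-\frac a4\ge\frac1{10}.$$
There are at most $\binom{N+k+1}k\le(e(2+N/k))^k$ possibilities for $M$. Write $\tau=K/k$. Applying (2) to the vectors $(\varphi_M(z_i))_{i\in U}$ gives
$$|U|\le200k\ln\big(e(2+N/k)\big)\le200k(2+\ln\tau)\ln(e+N/K)\le K\ln(e+N/K),$$
provided $C_1$ is large enough that $\tau\ge3000$.

If $d_G$ is finite, we may also apply (2) to the error patterns of $\mathcal H$ on $U$. Sauer's lemma and (1) give
$$|U|\le200\big(|U|/400+d_G\ln400\big).$$
Hence $|U|\le2400d_G\le Kd_G/d$. Together, the two bounds prove (4).

*Proof of (5).* Now let $U$ be the set of indices $i$ for which some $y_i'\ne y_i$ has $w_{S_{-i}}(y_i'\mid x_i)>a$. Apply Lemma 4 on $U$ with $L_i=\{y_i'\}$, and let $g$ be the completion of $h$. For $i\in U$,
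$$\mathbb E[g_i\mid\sigma_i=1]>a,\qquad\mathbb E[g_i\mid\sigma_i=-1]\le a/2.$$
Thus $\mathbb E[\sigma_ig_i]\ge a/4$, and (2) gives $|U|\le32a^{-2}\ln|G|$. Taking $\lambda=a^2/64$ and using (3),
$$|U|=O\big(d_Na^{-2}\ln^2(1/a)\big)=O(d/a^3).$$
This is at most $K$ for large enough $C_1$. ∎

We finish with the amplification lemma, whose argument follows the works credited in Section 1.3.

**Proof of Lemma 3.** Let $N=\lceil2n+\ln(4/\delta)/\varepsilon\rceil$ and draw $z_1,\dots,z_{2N}$. For $N\le t<2N$, let $\mathcal B_t$ run $\mathcal B$ on $n$ uniform draws with replacement from $z_1,\dots,z_t$. Let $\xi_t\in[0,1]$ be its loss at $z_{t+1}$, averaged over internal randomness. Put $\rho_t=\mathbb E[\xi_t\mid z_1,\dots,z_t]$.

Apply the assumption on $\mathcal B$ to the uniform distribution on the first $t+1$ entries. Its $n$ draws avoid any specified index with probability at least $1-n/(t+1)\ge1/2$. The average leave-one-out loss is therefore at most $2\varepsilon$. By exchangeability, $\xi_t$ has conditional mean at most $2\varepsilon$ given the multiset $\{z_1,\dots,z_{t+1}\}$ and all later examples.

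This information determines $\xi_{t+1},\dots,\xi_{2N-1}$. Successive conditioning, with $e^\xi\le1+2\xi$ on $[0,1]$, gives
$$\mathbb E\exp\Big(\sum_t\xi_t\Big)\le e^{4\varepsilon N}.$$
Conditioning instead on prefixes, with $e^{-\xi}\le1-\xi/2$, gives
$$\mathbb E\exp\Big(\sum_t(\rho_t/2-\xi_t)\Big)\le1.$$
By Markov's inequality, $\sum_t\rho_t\le12\varepsilon N$ with probability at least $1-\delta/2$.

On this event, running $\mathcal B_t$ for a uniformly random $t$ gives error at most $24\varepsilon$ with probability at least $1/2$. Among $\lceil\log_2(4/\delta)\rceil$ independent runs, one is this good except with probability $\delta/4$.

Choose the run with the least loss on $O(\ln(1/\delta)/\varepsilon)$ fresh examples. By Chernoff bounds, except with probability $\delta/4$, the good run has empirical error at most $48\varepsilon$, while every run with error above $96\varepsilon$ has empirical error above $48\varepsilon$. ∎

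### 3.2 Wrong Labels in a Majority of Three

The dispersion of wrong votes does not require the committees above. It already holds for three arbitrary ERMs, with no extra factor.

**Theorem 5.** *Let $\mathcal A$ be any ERM, let $\mathcal D$ be realizable, and let $\delta\in(0,1)$. Let $h_1,h_2,h_3$ be the outputs of $\mathcal A$ on three independent samples of size $n$. With probability at least $1-\delta$,*
$$\mathcal D\big\{(x,y):\operatorname{Maj}_\bot(h_1,h_2,h_3)(x)\notin\{y,\bot\}\big\}=O\!\left(\frac{d_N+\ln(1/\delta)}n\right).$$

We use the following estimate, which we prove after the theorem.

**Lemma 6.** *Let $h=\mathcal A(S)$ for $S\sim\mathcal D^n$, and let $E$ be an event determined by $S$ with probability $\pi>0$. Put $\alpha(x,y')=\mathbb P[h(x)=y'\mid E]$. Then, for a universal $C_2$,*
$$\mathbb E_{(x,y)\sim\mathcal D}\sum_{y'\ne y}\alpha(x,y')^{3/2}\le C_2\,\frac{d_N+\ln(1/\pi)}n.$$

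**Proof of Theorem 5.** Let $\Psi=\mathcal D\{(x,y):h_1(x)=h_2(x)\ne y\}$, and put $q=\lceil\ln(3/\delta)\rceil$ and $b=d_N+2q$. For examples $(x_j,y_j)$ and labels $y_j'\ne y_j$, write
$$\pi_k=\mathbb P_S[h(x_j)=y_j'\text{ for all }j\le k].$$
For $0\le k\le q$, define
$$M_k=\mathbb E\sum_{y_1',\dots,y_k'}\pi_k^2\big(b+\ln(1/\pi_k)\big)^{q-k}.$$
The expectation is over $k$ independent examples from $\mathcal D$. The sum is over the countably many tuples of wrong labels with $\pi_k>0$. We have $M_0=b^q$, and the independence of $h_1$ and $h_2$ gives $M_q=\mathbb E\Psi^q$.

Fix the first $k-1$ examples and wrong labels, and let $E$ be the event defining $\pi_{k-1}$. Then $\pi_k=\pi_{k-1}\alpha$, where $\alpha=\alpha(x_k,y_k')$. Put $\beta=b+\ln(1/\pi_{k-1})$. Since $\beta\ge2q$,
$$\pi_k^2\big(\beta+\ln(1/\alpha)\big)^{q-k}\le\pi_{k-1}^2\,\beta^{q-k}\alpha^{2-(q-k)/\beta}\le\pi_{k-1}^2\,\beta^{q-k}\alpha^{3/2}.$$
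By Lemma 6, summing over $y_k'$ and averaging over the $k$th example gives at most $(C_2/n)\,\pi_{k-1}^2\beta^{q-k+1}$. Therefore $M_k\le(C_2/n)M_{k-1}$, and $\mathbb E\Psi^q\le(C_2b/n)^q$.

Markov's inequality gives $\Psi\le eC_2b/n$ except with probability $\delta/3$. A wrong label can win only if two voters agree on it, so a union bound over the three pairs completes the proof. ∎

**Proof of Lemma 6.** For $a\in(0,1)$, define
$$L(x,y)=\{y'\ne y:\alpha(x,y')>a\},\qquad\mu(a)=\mathbb E_{(x,y)}\sum_{y'\in L(x,y)}\alpha(x,y').$$
Each list has size at most $1/a$, and the list is nonempty with probability at most $\mu(a)/a$.

Draw an independent $S'\sim\mathcal D^n$. Let $W$ count the examples of $S'$ with $h(x)\in L(x,y)$. Let $u$ count the examples of $S$ and $S'$ with nonempty lists. Then
$$\mathbb E[W\mid E]=n\mu(a),\qquad\mathbb Ee^u\le e^{4n\mu(a)/a}.$$

Generate the samples by first drawing $n$ pairs and then using fair coins to send one member of each pair to $S$. Given the pairs, apply Lemma 4 to the $u$ positions with nonempty lists. The completion of $h$ has at least $W$ ones, and by consistency it vanishes on the positions sent to $S$. Writing $|g|$ for the number of ones in $g$, we get
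$$2^W\le\sum_{g\in G}2^{|g|}\,\mathbf 1\{g\text{ vanishes on }S\}.$$
Each summand has expectation at most $1$ over the coins. With $\lambda=a/16$, Lemma 4 therefore gives
$$\ln\mathbb E\big[2^We^{-\lambda u}\big]\le O\big(d_N\ln^3(e/a)\big).$$

For any bounded random variable $X$, Jensen's inequality gives $\mathbb E[X\mid E]\le\ln\mathbb Ee^X+\ln(1/\pi)$. Apply this to $W\ln2-\lambda u$ and to $u$:
$$n\mu(a)\ln2\le\frac{n\mu(a)}4+O\big(d_N\ln^3(e/a)\big)+2\ln(1/\pi).$$
Thus $n\mu(a)=O(d_N\ln^3(e/a)+\ln(1/\pi))$. The quantity in the lemma equals $\int_0^1\mu(a)/(2\sqrt a)\,da$, and $\ln^3(e/a)/\sqrt a$ is integrable on $(0,1)$. ∎

## 4 The Power and Limits of Aggregating Proper Learners

We now allow arbitrary aggregation. Asilis et al. (2025) define the **properness number** of $f$ as the least $p$ for which there are $h_1,\dots,h_p\in\mathcal H$ with $f(x)\in\{h_1(x),\dots,h_p(x)\}$ for all $x$.

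Consider learners whose outputs on realizable samples of any fixed size have uniformly bounded properness number. Let $m_{\rm agg}(\varepsilon,\delta)$ be the least sample size at which such a learner attains error $\varepsilon$ with probability $1-\delta$ on every realizable distribution. The following parameter measures the cost of this restriction.

**Definition 2.** The **recovery number** $\kappa$ of $\mathcal H$ is the least $k\ge0$ for which there are $\gamma>0$ and a randomized proper learner $\mathcal G$ with this property: every realizable sequence $S$ of length $k+1$ has an entry $z_i$ that $\mathcal G(S_{-i})$ classifies correctly with probability at least $\gamma$. If no such $k$ exists, $\kappa=\infty$.

We always have $\kappa\le d_G$. To see this, let $\mathcal G$ run an ERM on a uniformly random subsequence, and take $\gamma=2^{-d_G}$. Suppose the property failed on a sequence of length $d_G+1$. Then the ERM trained on any subset of its positions would be correct on exactly those positions. The sequence would be Graph shattered, a contradiction.

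**Theorem 7.** *For every nontrivial $\mathcal H$ and all $\varepsilon,\delta$ below a universal constant,*
$$m_{\rm agg}(\varepsilon,\delta)=\Theta\!\left(\frac{\kappa+d_{DS}+\ln(1/\delta)}\varepsilon\right),$$
*with universal constants. When this is finite, the upper bound is attained with properness number at most $C_{\mathcal H}\ln(1/\varepsilon)$, where $C_{\mathcal H}$ depends only on $\mathcal H$.*

In particular, a learnable class defeats finite aggregation exactly when $\kappa=\infty$.

**Proof.** *Upper bound.* Take $k=\kappa$, $\gamma$ and $\mathcal G$ from Definition 2. Say that a list of hypotheses *misses* an example if all its members misclassify it.

Given $N$ examples, form a list by running $\mathcal G$ independently $\lceil\ln(N+1)/\gamma\rceil$ times on every subsequence of length $k$. We claim that the expected mass missed is at most $(k+1)/(N+1)$.

Among $N+1$ realizable examples, call an entry *exceptional* if no length-$k$ subsequence of the others recovers it with probability at least $\gamma$. There are at most $k$ exceptional entries, since $k+1$ of them would contradict Definition 2. Any other entry, when left out, is missed with probability at most $1/(N+1)$. Exchangeability proves the claim.

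Now build a list in rounds, starting from any single hypothesis. In round $j$, draw $n_j=2^{j+1}(k+1)$ fresh examples. Keep the first $4(k+1)$ that the current list misses, or all of them if there are fewer. Apply the construction above to the retained examples and append the result.

Suppose the current list misses mass $\rho>0$. By (6), the number $N$ of retained examples satisfies
$$\mathbb E\frac1{N+1}\le\frac1{4(k+1)}+\frac1{n_j\rho}.$$
The new list therefore misses expected mass at most $\rho/4+2^{-j-1}$. By induction, the expected missed mass after round $j$ is at most $2^{-j}$.

Run $\lceil\log_2(192/\varepsilon)\rceil$ rounds. These use $O((k+1)/\varepsilon)$ examples, and each adds a number of hypotheses bounded in terms of $k$ and $\gamma$. Lemma 3, applied to the loss of missing an example, gives a list of size at most $C_{\mathcal H}\ln(1/\varepsilon)$ that misses mass at most $\varepsilon/2$, with probability $1-\delta/2$.

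Finally, train Pabbaraju's learner to error $\varepsilon/2$ with failure probability $\delta/2$, obtaining $g$. At $x$, predict $g(x)$ if some member of the list predicts it, and otherwise follow the first member. This predictor is correct unless $g$ errs or the list misses. Its properness number is at most the size of the list.

*Lower bound.* Let $\varepsilon,\delta\le1/4$. Suppose a learner succeeds with $m$ examples and properness number at most $p$. Put $k=\lfloor16\varepsilon m\rfloor+1$. We show that $\kappa\le k$.

On $k$ examples, let $\mathcal G$ draw $m$ of them uniformly with replacement and run the learner. It then returns a uniformly chosen one of the at most $p$ hypotheses underlying the output.

Fix a realizable $S=(z_0,\dots,z_k)$. Consider the distribution giving index $0$ mass $1-4\varepsilon$ and each other index mass $4\varepsilon/k$. With probability at least $3/4$, the learner misclassifies at most $k/4$ indices in $[k]$. By Markov's inequality, with probability at least $1/2$ its sample contains at most $k/2$ of these indices. So with probability at least $1/4$, some index in $[k]$ is both unseen and correctly classified.

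It follows that there are a fixed $i\in[k]$ and a fixed sequence of $m$ indices avoiding $i$ on which the learner classifies $z_i$ correctly with probability at least $1/(4k)$. The learner $\mathcal G(S_{-i})$ draws that sequence with probability $k^{-m}$. It therefore recovers $z_i$ with probability at least $\gamma=1/(4pk^{m+1})$, which does not depend on $S$.

Thus $m\ge(\kappa-1)/(16\varepsilon)$. Combining this with the lower bound for unrestricted learners completes the proof. ∎

Asilis et al. (2025) also raise the question of how the properness number must grow with the accuracy. The logarithmic growth in Theorem 7 is optimal in general.

**Proposition 8.** *There is a class with $\kappa\le1$ and $d_{DS}=1$ for which attaining error $\varepsilon$ with probability at least $1/2$ requires properness number at least $\log_2(1/\varepsilon)$, at any sample size.*

**Proof.** Let $\mathcal X_N$ consist of the vectors in $\{0,1\}^{2N}$ with exactly $N$ ones, and let $\mathcal X=\bigcup_N\mathcal X_N$. For $j\in[2N]$, put $h_{N,j}(x)=\star$ if $x\in\mathcal X_N$ and $x_j=1$. Otherwise put $h_{N,j}(x)=(N,j)$.

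A label other than $\star$ identifies the hypothesis. A pattern on two points containing such a label has no neighbor in the other coordinate, so $d_{DS}=1$. Likewise, an example with such a label recovers any example jointly realizable with it. Two jointly realizable examples labeled $\star$ lie in a common $\mathcal X_N$, and a uniformly random $h_{N,j}$ recovers either one with probability $1/2$. Hence $\kappa\le1$.

Fix a learner using $m$ examples and $p$ hypotheses. Draw $j$ uniformly from $[2N]$, and let the data be uniform on $\{x\in\mathcal X_N:x_j=1\}$, labeled $\star$. The law of the sample has density at most $2^m$ with respect to the uniform law on $\mathcal X_N^m$, which does not depend on $j$. The learner therefore selects $h_{N,j}$ with probability at most $2^mp/(2N)$.

If it does not, it errs whenever the coordinates indexing its selected hypotheses $h_{N,j'}$ are all zero. That event has mass at least
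$$\prod_{i=0}^{p-1}\frac{N-i}{2N-1-i},$$
which tends to $2^{-p}$. Letting $N\to\infty$ forces $2^{-p}\le\varepsilon$. ∎

## 5 Conclusion

The Graph dimension is the cost of voting with the worst ERM. For a given proper learner, it can be replaced by that learner's own scale, up to a factor exponential in an iterated logarithm. For arbitrary finite aggregations, the exact parameter is $\kappa+d_{DS}$.

We do not know whether the factor $C^{\log^*\Lambda}$ in Theorem 1 is necessary for voting. Theorem 7 avoids such a factor, but it uses an improper learner to choose among the proposed labels. The rule in Theorem 1 also chooses its sub-training sequences adaptively, and it remains open whether a rule depending only on their indices can match it.

## References

- Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. FOCS.
- Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024). Majority-of-three: The simplest optimal learner? COLT.
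- Alon, Hanneke, Holzman and Moran (2021). A theory of PAC learnability of partial concept classes. FOCS.
- Asilis, Høgsgaard and Velegkas (2025). Understanding aggregations of proper learners in multiclass classification. ALT.
- Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff (2019). Learnability can be undecidable. Nature Machine Intelligence.
- Brukhim, Carmon, Dinur, Moran and Yehudayoff (2022). A characterization of multiclass learnability. FOCS.
- da Cunha, Larsen and Ritzert (2024). Boosting, voting classifiers and randomized sample compression schemes. arXiv:2402.02976.
- da Cunha, Larsen and Zou (2026). Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383.
- Daniely, Sabato, Ben-David and Shalev-Shwartz (2015). Multiclass learnability and the ERM principle. JMLR.
- David, Moran and Yehudayoff (2016). On statistical learning via the lens of compression. arXiv:1610.03592.
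- Hanneke (2016). The optimal sample complexity of PAC learning. JMLR.
- Hanneke, Moran and Zhang (2024). Improved sample complexity for multiclass PAC learning. NeurIPS.
- Hanneke and Shaeiri (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- Haussler and Long (1995). A generalization of Sauer's lemma. J. Combin. Theory Ser. A.
- Høgsgaard, Larsen and Zou (2026). The interplay between interpolation and aggregation in regression: Optimal sample complexity. arXiv:2605.29819.
- Larsen (2023). Bagging is an optimal PAC learner. COLT.
- Larsen and Ritzert (2022). Optimal weak to strong learning. NeurIPS.
- Montasser (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- Moran and Yehudayoff (2016). Sample compression schemes for VC classes. JACM.
- Pabbaraju (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
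- Rawal and Zhivotovskiy (2026). Majority-of-three is optimal. arXiv:2606.13614.
- Schapire (1990). The strength of weak learnability. Machine Learning.
- Simon (2015). An almost optimal PAC algorithm. COLT.
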